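# The Square-Root Law: What Sharp Sinkhorn Weights Estimate in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OTROPE estimator of Xiang, Zhang and Cai (2026) evaluates a language model by reweighting labeled samples toward an unlabeled target sample. Its guarantees concern unregularized transport, while its implementation minimizes the *sharp Sinkhorn loss*: the Euclidean transport cost of the entropic plan, with the entropy dropped. We determine what this second problem selects. An exact identity shows that the loss fits the Sinkhorn scaling to the square root of the target density $q$. Let $K$ be convolution with the Gibbs kernel. Whenever $K^{-1}\sqrt q\ge0$, the unique global minimizer is $(K^{-1}\sqrt q)(K\sqrt q)$. For sufficiently regular compactly supported targets, the usual entropic bias of order $\lambda^2$ in the regularization $\lambda$ cancels, and we compute the remaining $\lambda^4$ term. In high dimension the behavior is very different. For every compactly supported rotation-invariant target in $\mathbb R^d$, the minimizer is a single atom once $\lambda\ge1/(d-1)$, and this threshold is sharp.

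## 1 Introduction

Off-policy evaluation estimates the performance of a new language model from human labels collected on an older one. OTROPE (Xiang et al., 2026) embeds the responses of both models, weights the labeled embeddings so that they resemble the target embeddings, and adds the weighted residuals to a proxy score. Its consistency theory concerns weights that minimize the Wasserstein distance.

The weights in the experiments come from a different problem, described in Appendix C.1 of that paper. Euclidean distances are divided by their maximum, and Sinkhorn's algorithm is run at a fixed $\lambda\in[0.05,0.1]$. The weights are then trained to minimize the transport cost of the resulting plan. We ask: *which distribution do these weights converge to?*

The standard analysis of entropic bias meets two obstacles. **First, the loss is not an optimal value.** The plan optimizes cost plus entropy, but the weights optimize the cost alone, so the usual duality does not describe them. **Second, the cost is not quadratic.** Gaussian closed forms and heat-flow representations are unavailable.

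We overcome both with one observation: multiplying the Gibbs kernel by $1+\|z\|/\varepsilon$ is the same, up to a constant, as convolving it with a symmetric probability density. Our **contributions** are the following.

- **An exact solution.** We write the loss as a constant plus a Dirichlet form and obtain its global minimizer in closed form, under a positivity condition (Theorem 4.1). The same formula holds for the $\ell_1$ and squared Euclidean costs.
- **Fourth-order bias.** For regular compactly supported targets, every minimizer has bias $O(\lambda^4)$, with an explicit leading coefficient (Theorem 4.3).
- **A sharp collapse threshold.** For rotation-invariant targets, the minimizer is a point mass once $\lambda\ge1/(d-1)$. Collapse also occurs without symmetry (Theorem 4.4).
- **The limit of the estimator.** These results give the almost sure asymptotic error of OTROPE with fully optimized Sinkhorn weights (Theorem 4.5).

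**Related Work.** The loss was introduced by Cuturi (2013). The closest earlier study is Luise et al. (2018). They proved its smoothness, showed that it approaches the Wasserstein distance exponentially fast for fixed discrete marginals, and computed the sharp barycenter of two point masses. They also observed numerically that it blurs less than the entropic objective. The bias of objectives that *retain* the entropy is well understood (Rigollet and Weed, 2018; Janati et al., 2020; Chizat, 2023). We know of no earlier description of the sharp minimizer for a continuous target. Appendix A gives further comparisons and the origins of our tools.

## 2 Preliminaries

**Problem Setup.** We work in the embedding space $\mathbb R^d$. The labeled embeddings $X_1,\dots,X_n$ are i.i.d. from $P$, and the target embeddings $Y_1,\dots,Y_N$ are i.i.d. from $Q$. Target samples carry i.i.d. integrable proxy scores $\hat g_j$. The residual, meaning the human score minus the proxy score, is a function $r$ of the embedding. The estimand and estimator are
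$$V^*=\mathbb E\hat g_1+\int r\,dQ,\qquad \hat V=\frac1N\sum_j\hat g_j+\sum_i\hat w_i\,r(X_i).$$

**Sharp Sinkhorn Loss.** Let $\mathcal P_p$ denote the probability measures with finite $p$-th moment. For $\mu,\nu\in\mathcal P_1$ and $c(x,y)=\|x-y\|$, the *entropic plan* $\gamma$ minimizes $\int c\,d\gamma+\varepsilon\,\mathrm{KL}(\gamma\,|\,\mu\otimes\nu)$ over couplings of $\mu$ and $\nu$. The sharp loss is
$$S_\varepsilon(\mu,\nu)=\int c\,d\gamma .$$
We use the following standard fact (Nutz, 2021, Theorem 4.2). For any cost $c\in L^1(\mu\otimes\nu)$, the entropic plan exists and is the only coupling of the form
$$d\gamma=e^{\varphi(x)+\zeta(y)-c(x,y)/\varepsilon}\,d\mu\,d\nu \tag{1}$$
with $\varphi,\zeta$ real-valued and measurable.

**Sinkhorn Weights.** Let $Q_N$ be the empirical target measure and $\hat D=\max_{i,j}\|X_i-Y_j\|$. Up to the factor $1/\hat D$, the implemented objective is
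$$w\longmapsto S_{\lambda\hat D}\Big(\sum_iw_i\delta_{X_i},\,Q_N\Big). \tag{2}$$
Throughout, $\hat w$ minimizes (2) over the probability simplex, up to an error that tends to zero almost surely as $n,N\to\infty$.

**Kernels.** Put $m=(d+1)/2$, and let $k$ be the probability density proportional to $e^{-\|z\|/\varepsilon}$. Let $\rho$ be the Green function of $1-\varepsilon^2\Delta$, which is a strictly positive radial probability density. Their Fourier transforms are
$$\mathcal Fk(\xi)=(1+\varepsilon^2\|\xi\|^2)^{-m},\qquad \mathcal F\rho(\xi)=(1+\varepsilon^2\|\xi\|^2)^{-1}$$
(Stein, 1970, Chapters III and V). We write $Ka=k*a$ and $Ra=\rho*a$. When $Q$ has a density $q$, we write $\psi=\sqrt q$.

## 3 Sharp Sinkhorn Reweighting

### 3.1 Toy Example

Take $d=1$ and $q(y)=e^{-2|y|}$, which has variance $1/2$. For $\varepsilon\le1$,
$$K^{-1}\psi=(1-\varepsilon^2)\psi+2\varepsilon^2\delta_0\ge0 .$$
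Theorem 4.1 below shows that the unique minimizer of $S_\varepsilon(\cdot,Q)$ is
$$\frac{2\varepsilon^2}{1+\varepsilon}\,\delta_0+e^{-|x|}\big(e^{-|x|}-\varepsilon e^{-|x|/\varepsilon}\big)\,dx .$$
The table compares it with the known minimizers of the two usual entropic objectives, for $\varepsilon\le1/2$.

| Objective | Minimizer | Variance |
|---|---|---|
| Cost plus entropy relative to Lebesgue measure | $Kq$ | $\frac12+2\varepsilon^2$ |
| Cost plus entropy relative to $\mu\otimes Q$ | $K^{-1}q$ | $\frac12-2\varepsilon^2$ |
| Sharp loss | $(K^{-1}\sqrt q)(K\sqrt q)$ | $\frac12-4\varepsilon^4/(1+\varepsilon)^3$ |

The sharp loss blurs one factor $\sqrt q$ and deblurs the other, so the leading errors cancel. At $\varepsilon=1$, however, its minimizer is a single atom. We will establish both effects in higher dimensions.

### 3.2 Parametrization by Scalings

Fix $Q\in\mathcal P_1$. For a nonzero nonnegative measure $a$ with $u=Ka$ finite, define
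$$\gamma_a(dx,dy)=\frac{k(y-x)\,a(dx)}{u(y)}\,Q(dy),\qquad v_a(y)=\frac{\int\|y-x\|\,k(y-x)\,a(dx)}{u(y)} .$$
The function $\log u$ is $1/\varepsilon$-Lipschitz. We call $a$ a *scaling* if $\int v_a\,dQ<\infty$, and write $\mu_a$ for the first marginal of $\gamma_a$. It belongs to $\mathcal P_1$ and has the same null sets as $a$.

The coupling $\gamma_a$ has the form (1), so it is the entropic plan between $\mu_a$ and $Q$. Conversely, taking $a=e^\varphi\mu$ in (1) shows that every $\mu\in\mathcal P_1$ equals some $\mu_a$. It therefore suffices to minimize
$$S_\varepsilon(\mu_a,Q)=\int v_a\,dQ \tag{3}$$
over scalings. On samples, this parametrization also removes the inner Sinkhorn loop from (2).

## 4 Theoretical Results

We first study the population problem and then return to the estimator. All proofs are in Appendix B.

### 4.1 The Global Minimizer

**Theorem 4.1 (Square-Root Law).** *Let $Q\in\mathcal P_1$ have density $\psi^2$. For every scaling $a$, with $u=Ka$,*
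$$S_\varepsilon(\mu_a,Q)=(d+1)\,\varepsilon\,\big[\langle\psi,R\psi\rangle+\mathcal E(a)\big]-\varepsilon, \tag{4}$$
*where*
$$\mathcal E(a)=\frac12\iint\rho(y-y')\,u(y)u(y')\left(\frac{\psi(y)}{u(y)}-\frac{\psi(y')}{u(y')}\right)^2dy\,dy' .$$
*If $\psi=Ka_*$ for a nonnegative measure $a_*$, then the unique minimizer of $S_\varepsilon(\cdot,Q)$ over $\mathcal P_1$ is*
$$\mu_*=(K\psi)\,a_*=(K\sqrt q)\,(K^{-1}\sqrt q). \tag{5}$$

The weights thus perform an implicit density estimation: they fit $(Ka)^2$ to $q$, up to a constant factor.

The positivity condition holds for all small $\varepsilon$ if $\psi$ is smooth and $|\Delta^j\psi|\le C\psi$ for $j\le\lceil m\rceil$. Indeed, $(1-\varepsilon^2\Delta)^{\lceil m\rceil}\psi$ is then nonnegative, and the Bessel potential $(1-\varepsilon^2\Delta)^{m-\lceil m\rceil}$ preserves positivity. Multivariate Student distributions with finite mean are examples.

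**Proposition 4.2 (Other Costs).** *Let $K$ be convolution with the normalized kernel $e^{-c/\varepsilon}$, and suppose $\psi=Ka_*$ with $a_*\ge0$. Then (5) is the unique minimizer*

1. *over $\mathcal P_1$, if $c=\|x-y\|_1$ and $Q\in\mathcal P_1$;*
2. *over $\mathcal P_2$, if $c=\|x-y\|^2/2$, $Q\in\mathcal P_2$ and $\psi\in H^1(\mathbb R^d)$.*

In the second case, a target $N(0,\Sigma)$ with $\Sigma\succeq(\varepsilon/2)I$ has global minimizer $N(0,\Sigma-\varepsilon^2\Sigma^{-1}/4)$. From here on the cost is again Euclidean.

### 4.2 Fourth-Order Bias

**Assumption 1 (Overlap).** *The set $\Omega=\operatorname{supp}P$ is compact, is not a single point, and contains $\operatorname{supp}Q$. The residual $r$ is continuous.*

Apart from excluding a trivial case, this follows from Assumptions 1 and 2 of Xiang et al. Put $D=\max\{\|x-y\|:x\in\Omega,\ y\in\operatorname{supp}Q\}$. Let $\mathcal M_\varepsilon$ be the set of minimizers of $S_\varepsilon(\cdot,Q)$ among probability measures on $\Omega$. It is nonempty by Lemma B.1.

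A compactly supported $\psi$ never equals $Ka$ with $a\ge0$, so (5) does not apply. We show that it still gives the correct bias under the following condition.

**Assumption 2 (Regularity).** *$Q$ has density $\psi^2$ with $\psi\in H^4(\mathbb R^d)$ and $\int_{\{\psi>0\}}(\Delta\psi)^4/\psi^2<\infty$.*

For example, $q\propto(1-\|y\|^2)_+^s$ qualifies for every $s>7$.

**Theorem 4.3 (Fourth-Order Bias).** *Under Assumptions 1 and 2, let $f\in C^4(\mathbb R^d)$. As $\varepsilon\to0$, uniformly over $\mu\in\mathcal M_\varepsilon$,*
$$\int f\,d\mu-\int f\,dQ=m^2\varepsilon^4\,\mathcal B(f)+o(\varepsilon^4),\qquad \mathcal B(f)=\int f\,\big[\psi\,\Delta^2\psi-(\Delta\psi)^2\big].$$

The coefficient does not depend on $P$. Integration by parts gives $\mathcal B(f)=0$ for affine $f$, and $\mathcal B(\|\cdot\|^2)=-4\int\|\nabla\psi\|^2$, which is minus the Fisher information of $Q$. So the order $\varepsilon^4$ is attained for every such target.

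### 4.3 Collapse in High Dimension

Theorem 4.3 fixes $d$ and lets $\varepsilon\to0$. The next result shows that $\varepsilon$ must shrink with the dimension before the minimizer can resemble $Q$ at all.

**Theorem 4.4 (Collapse).** *Let $d\ge2$ and $Y\sim Q\in\mathcal P_1$.*

1. *If $Q$ is rotation invariant and $\|Y\|\le(d-1)\varepsilon/2$ almost surely, then $\delta_0$ is the unique minimizer of $S_\varepsilon(\cdot,Q)$ over $\mathcal P_1$.*
2. *If $Q$ is rotation invariant and $(d-1)\varepsilon\,\mathbb E\|Y\|^{-1}<2$, then measures supported arbitrarily close to $0$ have smaller loss than $\delta_0$.*
3. *Suppose $\|Y\|=1$ almost surely and $\mathbb Ee^{x\cdot Y}\le e^{\|x\|^2/(2\kappa)}$ for all $x$. If $\kappa\min(\varepsilon,1)\ge30$, then $\delta_0$ is the unique minimizer among probability measures on the closed unit ball.*

For the uniform law on a sphere, parts 1 and 2 show that collapse occurs **if and only if** $\varepsilon\ge\text{diameter}/(d-1)$. Part 3 needs no symmetry, and $\kappa$ acts as an effective dimension. For instance, $\kappa=d$ for the uniform law on $\{\pm d^{-1/2}\}^d$.

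### 4.4 The Limit of OTROPE

**Theorem 4.5 (Asymptotic Error).** *Suppose Assumption 1 holds, fix $\lambda>0$, and let $n,N\to\infty$. Almost surely, every weak limit point of $\sum_i\hat w_i\delta_{X_i}$ lies in $\mathcal M_{\lambda D}$. Consequently:*

1. *If Assumption 2 holds and $r\in C^4(\mathbb R^d)$, there is a deterministic $\eta(\lambda)$, tending to $0$ with $\lambda$, such that*
$$\limsup_{n,N\to\infty}\big|\hat V-V^*-m^2D^4\lambda^4\,\mathcal B(r)\big|\le\eta(\lambda)\lambda^4\quad\text{almost surely.}$$
2. *If $d\ge2$, $Q$ is invariant under rotations about a point $x_0\in\Omega$, and $\lambda\ge1/(d-1)$, then*
$$\hat V-V^*\longrightarrow r(x_0)-\int r\,dQ\quad\text{almost surely.}$$

Let $P=Q$ be uniform on the unit ball and $r(x)=\|x\|$. All three assumptions of Xiang et al. hold, and uniform weights are consistent because there is no shift. Yet with Sinkhorn weights the error converges to $-d/(d+1)$ for every $\lambda\ge0.05$ and $d\ge21$. For comparison, their real-data experiments use $d=128$. This does not contradict their theorems, which do not cover these weights with a fixed inexact proxy.

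## 5 Conclusion and Limitation

The sharp Sinkhorn loss fits its scaling to $\sqrt q$. This cancels the leading entropic bias at small regularization, but does not prevent total collapse at regularization of order $1/d$.

Our results concern near-global minimizers in the large-sample limit. We give no rates in $n$ and $N$ and report no experiments. In particular, we do not claim that the weights collapsed in the experiments of Xiang et al.: their optimizer stops after finitely many steps, and a finite sample need not contain points near the center. Which other costs obey the square-root law remains open.

## Appendix A: Related Work

**Transport Weights.** Unregularized Wasserstein weights are nearest-neighbor weights (Reygner and Touboul, 2022). The Sinkhorn divergence subtracts self-transport terms and is minimized exactly at the target (Feydy et al., 2019). Dunipace (2021) uses it to obtain consistent weights. The sharp loss contains no such correction.

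**Entropic Bias.** Minimizing the entropic cost relative to the product measure is maximum-likelihood deconvolution (Rigollet and Weed, 2018). For squared cost and Gaussian inputs, Janati et al. (2020) exhibit blurring, shrinkage and collapse, depending on the reference measure. Hajal et al. (2026) give a three-point example of collapse. Chizat (2023) cancels the leading bias for squared cost by adding a second entropy term. All of these objectives retain the entropy of the plan.

**Origins of the Tools.** Minimizing $\int qRu/u$ at $u=\sqrt q$ by symmetrization is the classical argument behind the Donsker–Varadhan (1975) formula for reversible processes. The same functionals underlie score matching (Hyvärinen, 2005) and minimum probability flow (Sohl-Dickstein et al., 2011). The new step in Theorem 4.1 is that the sharp loss is exactly such a functional. Square roots of densities also arise, as small-bandwidth limits, in symmetric Sinkhorn scaling (Marshall and Coifman, 2019).

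## Appendix B: Theoretical Analysis

### B.1 Proof of Theorem 4.1

Differentiating in $\varepsilon$ gives
$$\varepsilon\,\partial_\varepsilon k=(\|z\|/\varepsilon-d)\,k,\qquad \varepsilon\,\partial_\varepsilon\mathcal Fk=(d+1)(\mathcal F\rho-1)\,\mathcal Fk .$$
Comparing the two expressions,
$$(1+\|z\|/\varepsilon)\,k=(d+1)\,\rho*k. \tag{B.1}$$
Convolve with $a$ and divide by $u$:
$$1+v_a/\varepsilon=(d+1)\,Ru/u. \tag{B.2}$$
With $h=\psi/u$,
$$\int q\,\frac{Ru}{u}=\iint\rho(y-y')\,u(y)u(y')\,h(y)^2\,dy\,dy' .$$
By symmetry we may replace $h(y)^2$ with
$$\tfrac12\big(h(y)^2+h(y')^2\big)=h(y)h(y')+\tfrac12\big(h(y)-h(y')\big)^2 .$$
All terms are nonnegative, so Tonelli's theorem applies. The integral equals $\langle\psi,R\psi\rangle+\mathcal E(a)$, and (3) gives (4).

Now suppose $\psi=Ka_*$. Since $\langle\psi,R\psi\rangle\le1$, (B.2) shows that $a_*$ is a scaling. Moreover $\mathcal E(a_*)=0$ and $\mu_{a_*}=K(q/\psi)\,a_*=\mu_*$.

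Any other minimizer $\mu_a$ has $\mathcal E(a)=0$. Since $\rho>0$, we get $Ka=\psi$ after multiplying $a$ by a constant, which leaves $\mu_a$ unchanged. For $f\in C_c^\infty$, the function $K^{-1}f$ is Schwartz, so Fubini's theorem gives
$$\int f\,da=\int(K^{-1}f)\,\psi=\int f\,da_* .$$
Hence $a=a_*$. ∎

### B.2 Proof of Proposition 4.2

The parametrization of Section 3.2 applies with $v_a$ defined as the conditional mean of the new cost.

**The $\ell_1$ cost.** Here $k$ is a product of one-dimensional kernels. Let $R_i$ be the one-dimensional operator $R$ acting on coordinate $i$. Applying (B.1) in each coordinate gives
$$d+v_a/\varepsilon=2\sum_iR_iu/u .$$
Symmetrization gives $\int qR_iu/u\ge\langle\psi,R_i\psi\rangle$. Equality holds exactly when the continuous function $\psi/u$ does not depend on coordinate $i$. Equality for all $i$ therefore means $u\propto\psi$, and we conclude as in B.1.

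**The squared cost.** For $\mu_a\in\mathcal P_2$, the function $u$ is a Gaussian density times a Laplace transform. It is finite almost everywhere because $q>0$, hence finite and smooth everywhere. Differentiating the Gaussian kernel gives
$$v_a=\frac{d\varepsilon}2+\frac{\varepsilon^2}2\,\frac{\Delta u}{u}.$$
For $f\in C_c^\infty$, integration by parts gives
$$\int f^2\,\frac{\Delta u}{u}=\int\|\nabla f-f\nabla\log u\|^2-\int\|\nabla f\|^2 .$$
Take $f=\chi_L\psi$ with smooth cutoffs $\chi_L\uparrow1$ and $\|\nabla\chi_L\|_\infty\to0$. Since $v_a\ge0$ and $\|\psi\nabla\chi_L\|_2\to0$, monotone convergence yields
$$\int v_a\,dQ=\frac{d\varepsilon}2-\frac{\varepsilon^2}2\int\|\nabla\psi\|^2+\frac{\varepsilon^2}2\int q\,\Big\|\nabla\log\frac u\psi\Big\|^2 .$$
This identity also applies to $a_*$. So $\gamma_{a_*}$ has finite cost, and $\mu_*\in\mathcal P_2$ is a minimizer. Any minimizer has $u\propto\psi$, and uniqueness of Laplace transforms gives $a\propto a_*$. ∎

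### B.3 Proof of Theorem 4.3

We show that a small value of $\mathcal E$ determines the conditional moments of $Z=Y-X$, where $(X,Y)\sim\gamma_a$. We then construct a scaling with $\mathcal E=O(\varepsilon^7)$. The first lemma ensures that minimizers exist.

**Lemma B.1 (Continuity).** *For probability measures on a compact set, $S_\varepsilon(\mu,\nu)$ is jointly continuous in $\varepsilon>0$ and in $(\mu,\nu)$ for weak convergence.*

*Proof.* Take a convergent sequence of triples $(\varepsilon,\mu,\nu)$. The marginal constraints in (1) give
$$\varphi(x)=-\log\int e^{\zeta(y)-\|x-y\|/\varepsilon}\,\nu(dy),$$
and similarly for $\zeta$. So both potentials have $1/\varepsilon$-Lipschitz versions.

Normalize $\varphi$ to vanish at a fixed point. Since the plan has mass one, both potentials are uniformly bounded. By Arzelà–Ascoli, every subsequence has a further subsequence along which they converge uniformly. The plans then converge weakly to a coupling of the limiting marginals of the form (1), which is the limiting entropic plan. ∎

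**Lemma B.2 (Kernel Bounds).** *Let $\varepsilon=1$. For each multi-index $\alpha$ with $j=|\alpha|\ge1$, there is $\Theta_\alpha\in L^1$ with $z^\alpha k=\Theta_\alpha*k$. Its Fourier transform is smooth and bounded, with bounded derivatives of all orders, and*
$$|\Theta_\alpha(z)|\le C\|z\|^{j-1}\rho(z)\ \text{ for }\|z\|\ge1,\qquad \int_{\|z\|\le1}|\Theta_\alpha|^{9/5}\rho^{-4/5}<\infty. \tag{B.3}$$
*Moreover, for each integer $l\ge0$,*
$$\big((\|\cdot\|^l\rho)*k\big)(z)\le C(1+\|z\|)^{l+1}k(z). \tag{B.4}$$

*Proof.* Write radial functions in terms of $\tau=\|z\|$. With $\mathsf K_s$ the modified Bessel function,
$$\rho=(2\pi)^{-d/2}\tau^{1-d/2}\,\mathsf K_{d/2-1}(\tau),\qquad -\rho'=(2\pi)^{-d/2}\tau^{1-d/2}\,\mathsf K_{d/2}(\tau).$$
Monotonicity of $\mathsf K_s$ in $|s|$ and its standard asymptotics (Olver et al., 2010, Chapter 10) give three facts:

- $-\rho'\ge\rho$, with equality if $d=1$. In particular, $e^\tau\rho$ is nonincreasing.
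- $|\rho'|\le C\rho$ for $\tau\ge1$.
- If $d\ge2$ and $\tau\le1$, then $|\rho'|\le C\tau^{1-d}$ and $\rho\ge\tau^{2-d}/C$.

Thus $\rho\in W^{1,1}$, and $|\rho'|^{9/5}\rho^{-4/5}$ is integrable on the unit ball.

Define $\Theta_\alpha$ by $\mathcal F\Theta_\alpha=(i\partial)^\alpha\mathcal Fk/\mathcal Fk$. This is a linear combination of terms $\xi^\beta(1+\|\xi\|^2)^{-l}$ with $1\le l\le j$ and $|\beta|\le l$. Hence $\Theta_\alpha$ is a linear combination of the distributions $\partial^\beta\rho_l$, where $\rho_l$ is the $l$-fold convolution of $\rho$.

Taking Fourier transforms shows that $\partial_i\rho_{l+1}=-z_i\rho_l/(2l)$. Therefore $\rho_{l+1}(\tau)=\frac1{2l}\int_\tau^\infty t\rho_l(t)\,dt$. Induction and the first fact give $\rho_l\le C(1+\tau)^{l-1}\rho$.

The same derivative rule shows that up to $l-1$ derivatives of $\rho_l$ produce only terms $z^\omega\rho_{l'}$ with $l'\ge1$ and $|\omega|+l'\le l$. One further derivative can add terms $z^\omega\partial_i\rho$ with $|\omega|\le l-1$. Hence $|\Theta_\alpha|\le C(1+\tau)^{j-1}|\rho'|$, which proves (B.3) and integrability.

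For (B.4), split the convolution integral over $z'$ at $\|z'\|=1+\|z\|$. The inner part is at most $(1+\|z\|)^l(\rho*k)(z)$, and (B.1) applies. In the outer part, $\rho(z')\le Ce^{-\|z\|}$, while $\int\|z'\|^lk(z-z')\,dz'\le C(1+\|z\|)^l$. ∎

For general $\varepsilon$, let $T_\alpha$ be the Fourier multiplier with symbol $\varepsilon^{|\alpha|}(\mathcal F\Theta_\alpha)(\varepsilon\xi)$, and let $T_0$ be the identity. Then $(z^\alpha k)*a=T_\alpha Ka$.

**Lemma B.3 (Conditional Moments).** *Suppose Assumption 1 holds and $Q$ has a density. Let $a$ be a scaling supported in $\Omega$ with $\mathcal E=\mathcal E(a)\le1$, and let $\varepsilon\le D$. For $1\le j=|\alpha|\le6$,*
$$\int\big|\,q(y)\,\mathbb E[Z^\alpha\mid Y=y]-\psi(y)\,T_\alpha\psi(y)\big|\,dy\le C_d\,\varepsilon D^{j-1}\mathcal E^{4/9}.$$

*Proof.* Rescaling space by $1/\varepsilon$ preserves $\mathcal E$ and divides both sides by $\varepsilon^j$. So assume $\varepsilon=1$ and $D\ge1$. Put
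$$s=\psi(y)\sqrt{\frac{u(y-z)}{u(y)}},\qquad t=\psi(y-z)\sqrt{\frac{u(y)}{u(y-z)}},$$
and define
$$A(z)=\int|s(s-t)|\,dy,\qquad B(z)=\int s^2\,dy,\qquad J(z)=\int(s-t)^2\,dy .$$
Then $A^2\le BJ$ and $\int\rho J=2\mathcal E$. Since $\mathbb E[Z^\alpha\mid Y=y]=(\Theta_\alpha*u)(y)/u(y)$, the quantity to be bounded is at most $\int|\Theta_\alpha|A$.

For $\|z\|\le1$, the Lipschitz bound on $\log u$ gives $B\le e$, and so $A\le B+1\le e+1$. Hence $A^{9/4}\le CJ$. By Hölder's inequality and (B.3),
$$\int_{\|z\|\le1}|\Theta_\alpha|A\le\Big(\int_{\|z\|\le1}|\Theta_\alpha|^{9/5}\rho^{-4/5}\Big)^{5/9}\Big(\int_{\|z\|\le1}\rho A^{9/4}\Big)^{4/9}\le C\mathcal E^{4/9}.$$

For $\|z\|>1$, Cauchy–Schwarz and (B.3) give
$$\int_{\|z\|>1}|\Theta_\alpha|A\le C\mathcal E^{1/2}\Big(\int\|z\|^{2j-2}\rho B\Big)^{1/2}.$$
By (B.4) and $\|Z\|\le D$,
$$\int\|z\|^{2j-2}\rho B=\int q\,\frac{(\|\cdot\|^{2j-2}\rho)*k*a}{u}\le C\,\mathbb E(1+\|Z\|)^{2j-1}\le CD^{2j-2}\,\mathbb E(1+\|Z\|).$$
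Finally, $\mathbb E(1+\|Z\|)\le2(d+1)$ by (4), and $\mathcal E^{1/2}\le\mathcal E^{4/9}$. ∎

We now prove the theorem. Constants may depend on $d,\Omega,\psi$ and $f$, but not on $\varepsilon$ or the minimizer.

**Step 1: a competitor.** Let $b=\psi-m\varepsilon^2\Delta\psi$ and $a=b_+\,dx$. This measure is supported in $\operatorname{supp}Q$, has bounded mass, and is nonzero because $\int b=\int\psi>0$.

We have $\Delta\psi=0$ almost everywhere on $\{\psi=0\}$. On $\{\psi>0\}$, the negative part satisfies $b_-\le(m\varepsilon^2\Delta\psi)^2/\psi$. So Assumption 2 gives $\|b_-\|_2\le C\varepsilon^4$.

Also $|(1+t)^{-m}(1+mt)-1|\le Ct^2$ for $t\ge0$, so Plancherel's theorem gives $\|Kb-\psi\|_2\le C\varepsilon^4$. Therefore $u=Ka$ satisfies $\|u-\psi\|_2\le C\varepsilon^4$.

With $h=\psi/u$, use $(h(y)-h(y'))^2\le2(h(y)-1)^2+2(h(y')-1)^2$ and then (B.2):
$$\mathcal E(a)\le2\int\frac{Ru}{u}(\psi-u)^2=\frac2{d+1}\int\Big(1+\frac{v_a}\varepsilon\Big)(\psi-u)^2 .$$
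Let $\delta(y)$ be the distance from $y$ to $\operatorname{supp}Q$, so that $v_a\le D+\delta$. The region $\delta\le1$ contributes $O(\varepsilon^7)$. On its complement, $\psi=0$ and $u\le C\varepsilon^{-d}e^{-\delta/\varepsilon}$, so the contribution is exponentially small.

By (4), the scaling of every $\mu\in\mathcal M_\varepsilon$ has $\mathcal E\le C\varepsilon^7$. For such a scaling, the bound in Lemma B.3 is $O(\varepsilon^{37/9})=o(\varepsilon^4)$.

**Step 2: Taylor expansion.** Modify $f$ away from the convex hull of $\Omega$ so that it has compact support. Since $|\int\psi T_\alpha\psi|\le C\varepsilon^{|\alpha|}$, Lemma B.3 gives $\mathbb E\|Z\|^4=O(\varepsilon^4)$ and $\mathbb E\|Z\|^6=o(\varepsilon^4)$.

The fourth derivatives of $f$ are bounded and uniformly continuous. Hence, for each $\eta>0$,
$$\Big|f(X)-\sum_{|\alpha|\le4}\frac{(-Z)^\alpha}{\alpha!}\partial^\alpha f(Y)\Big|\le\eta\|Z\|^4+C_\eta\|Z\|^6 .$$
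Take expectations, apply Lemma B.3 to each term with $|\alpha|\ge1$, and let $\varepsilon\to0$ and then $\eta\to0$. This gives
$$\int f\,d\mu=M_\varepsilon(f,\psi)+o(\varepsilon^4),\qquad M_\varepsilon(f,\psi)=\sum_{|\alpha|\le4}\frac{(-1)^{|\alpha|}}{\alpha!}\int(\partial^\alpha f)\,\psi\,T_\alpha\psi .$$

**Step 3: the coefficients.** For $1\le|\alpha|\le4$, expand $\mathcal F\Theta_\alpha$ at zero to order $4-|\alpha|$. The remainder is at most $C\|\xi\|^{5-|\alpha|}$. Since $\psi\in H^4$,
$$M_\varepsilon(f,\psi)=\sum_{l=0}^4\varepsilon^l\Lambda_l(f,\psi)+O(\varepsilon^5).$$
Each $\Lambda_l$ is a fixed linear combination of integrals $\int(\partial^\alpha f)\,\psi\,\partial^\beta\psi$ with $|\alpha|+|\beta|=l$. These forms and $\mathcal B$ are continuous in the $C^4\times H^4$ norm. It therefore suffices to identify $\Lambda_l$ for real $f,\psi\in C_c^\infty$, with no sign condition.

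For such functions, $\phi=K^{-1}\psi$ is Schwartz and bounded in $L^2$ uniformly over $\varepsilon\le1$, and $T_\alpha\psi=(z^\alpha k)*\phi$. Taylor's formula gives
$$\int f\,(K\psi)(K^{-1}\psi)=\iint\psi(y)f(y-z)k(z)\phi(y-z)\,dz\,dy=M_\varepsilon(f,\psi)+O(\varepsilon^5).$$
On the other hand, in $L^2$,
$$K^{\pm1}\psi=\psi\pm m\varepsilon^2\Delta\psi+\tfrac12m(m\pm1)\varepsilon^4\Delta^2\psi+O(\varepsilon^6).$$
Multiplying the two expansions gives $\Lambda_0=\int f\psi^2$, $\Lambda_1=\Lambda_2=\Lambda_3=0$, and $\Lambda_4=m^2\mathcal B(f)$. ∎

### B.4 Proof of Theorem 4.4

**Part 1.** Rescale so that $\varepsilon=1$. Let $a$ be a scaling not concentrated at $0$, and write $v=v_a$. Denote by $\oint$ the average over the sphere $\|y\|=\tau$. We claim that
$$\oint v>\tau\qquad\text{for }0\le\tau\le(d-1)/2. \tag{B.5}$$
Integrating over the law of $\|Y\|$ then gives $S_1(\mu_a,Q)>\mathbb E\|Y\|=S_1(\delta_0,Q)$. The case $\tau=0$ is immediate, so assume $\tau>0$.

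The function $F(z)=(1+\|z\|)k(z)$ is $C^2$, with
$$\nabla F=-z\,k,\qquad\nabla^2F=\big(zz^\top/\|z\|-I\big)k .$$
Quotients by $\|z\|$ are set to zero at $z=0$. Since $\int(1+\|x\|)k(x)\,a(dx)<\infty$, we may differentiate $F*a=(1+v)u$ twice under the integral. Let $G=-\nabla\log(F*a)$, and let $\mathbb E_y$ denote expectation given $Y=y$. Then
$$G=\frac{\mathbb E_yZ}{1+v},\qquad\nabla G=\frac{I-\mathbb E_y[ZZ^\top/\|Z\|]}{1+v}+GG^\top .$$

Put $\theta=y/\tau$ and $H=\|Z\|-Z\cdot\theta\ge0$. Then $\|Z\|-(Z\cdot\theta)^2/\|Z\|=2H-H^2/\|Z\|$. Dropping the positive semidefinite term $GG^\top$ gives
$$G\cdot\theta=\frac{v-\mathbb E_yH}{1+v},\qquad\operatorname{tr}\big[(I-\theta\theta^\top)\nabla G\big]\ge\frac{d-1-2\,\mathbb E_yH+\mathbb E_y[H^2/\|Z\|]}{1+v}.$$
The divergence theorem on the sphere states that
$$\oint\operatorname{tr}\big[(I-\theta\theta^\top)\nabla G\big]=\beta\oint G\cdot\theta,\qquad\beta=\frac{d-1}\tau\ge2 .$$
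Combining the last two displays,
$$\beta\oint\frac{v-\tau}{1+v}\ge\oint\frac{(\beta-2)\,\mathbb E_yH+\mathbb E_y[H^2/\|Z\|]}{1+v}.$$

For a fixed $X=x\ne0$, $H$ can vanish only when $\theta=\pm x/\|x\|$. These two points form a null set because $d\ge2$. Since $a$ gives mass to $\{x\ne0\}$, the right side is strictly positive. Finally,
$$\frac{v-\tau}{1+\tau}-\frac{v-\tau}{1+v}=\frac{(v-\tau)^2}{(1+\tau)(1+v)}\ge0,$$
which proves (B.5).

**Part 2.** Take $a=\delta_{te_1}+\delta_{-te_1}$, and let $c_\pm=\frac12(\|y+te_1\|\pm\|y-te_1\|)$. Then
$$v_a=c_+-c_-\tanh(c_-/\varepsilon),\qquad0\le c_+-\|y\|\le\frac{t^2}{2\|y\|},\qquad|c_-|\le t .$$
With $\theta=Y/\|Y\|$, dominated convergence gives
$$\lim_{t\downarrow0}\frac{S_\varepsilon(\mu_a,Q)-\mathbb E\|Y\|}{t^2}=\mathbb E\Big[\frac{1-\theta_1^2}{2\|Y\|}-\frac{\theta_1^2}\varepsilon\Big]=\frac{d-1}{2d}\,\mathbb E\|Y\|^{-1}-\frac1{d\varepsilon}<0 .$$

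**Part 3.** Let $\mu$ be supported in the unit ball. Write $S=S_\varepsilon(\mu,Q)$, and let $\mathcal H$ be the relative entropy of its plan with respect to $\mu\otimes Q$. Comparison with the product coupling, and the Gibbs variational inequality conditional on $X$, give respectively
$$S+\varepsilon\mathcal H\le\int\mathbb E\|Y-x\|\,d\mu,\qquad2S+\varepsilon\mathcal H\ge-\varepsilon\int\log\mathbb Ee^{-2\|Y-x\|/\varepsilon}\,d\mu .$$
Subtracting, $S\ge\int\Phi\,d\mu$, where $\Phi(x)=-\varepsilon\log\mathbb Ee^{-2\|Y-x\|/\varepsilon}-\mathbb E\|Y-x\|$.

Put $A=\sqrt{1+\|x\|^2}$ and $t=x\cdot Y$. The moment hypothesis forces $\mathbb EY=0$, so $\mathbb E\|Y-x\|\le A$. The inequality $\sqrt{1-s}\ge1-s/2-s^2/2$, valid for $s\le1$, gives $\|Y-x\|\ge A-t/A-2t^2$.

Set $b=2/(A\varepsilon)$, $p=8/\varepsilon$ and $\sigma^2=\|x\|^2/\kappa$, so that $p\sigma^2\le1/2$. With $W$ an independent standard normal variable,
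$$\mathbb Ee^{bt+pt^2/2}=\mathbb Ee^{(b+\sqrt p\,W)t}\le\mathbb Ee^{\sigma^2(b+\sqrt p\,W)^2/2}=\frac{e^{b^2\sigma^2/(2-2p\sigma^2)}}{\sqrt{1-p\sigma^2}}\le e^{(b^2+p)\sigma^2}.$$
Hence
$$\Phi(x)\ge A-(8+4/\varepsilon)\|x\|^2/\kappa\ge A-0.4\|x\|^2 .$$
On the unit ball, $A\ge1+(\sqrt2-1)\|x\|^2$. So $\Phi(x)>1$ for $x\ne0$, while $\Phi(0)=1=S_\varepsilon(\delta_0,Q)$. ∎

### B.5 Proof of Theorem 4.5

Almost surely, $Q_N\to Q$ weakly, the sequences $(X_i)$ and $(Y_j)$ are dense in their supports, and $\frac1N\sum_j\hat g_j\to\mathbb E\hat g_1$. On this event, $\hat D\to D>0$.

Let $\mu$ be any probability measure on $\Omega$. Moving each point to its nearest $X_i$ gives reweighted empirical measures $\mu_n\to\mu$. With $\hat\mu=\sum_i\hat w_i\delta_{X_i}$,
$$S_{\lambda\hat D}(\hat\mu,Q_N)\le S_{\lambda\hat D}(\mu_n,Q_N)+o(1).$$
By Lemma B.1, every limit point $\bar\mu$ of $\hat\mu$ satisfies $S_{\lambda D}(\bar\mu,Q)\le S_{\lambda D}(\mu,Q)$. Thus $\bar\mu\in\mathcal M_{\lambda D}$.

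Since $\Omega$ is compact and $r$ is continuous, every limit point of $\hat V-V^*$ equals $\int r\,d(\bar\mu-Q)$ for some $\bar\mu\in\mathcal M_{\lambda D}$. Part 1 now follows from Theorem 4.3.

For part 2, let $\tau=\max\{\|y-x_0\|:y\in\operatorname{supp}Q\}$. Rotation invariance and $\operatorname{supp}Q\subseteq\Omega$ give $D\ge2\tau$. Since $\lambda(d-1)\ge1$, we have $\tau\le(d-1)\lambda D/2$. Part 1 of Theorem 4.4 then yields $\mathcal M_{\lambda D}=\{\delta_{x_0}\}$. ∎
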